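\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,bm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ba}{{\bm{a}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bp}{{\bm{p}}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\bV}{{\bm{V}}}
\newcommand{\brho}{{\bm{\rho}}}
\newcommand{\bzeta}{{\bm{\zeta}}}
\newcommand{\bbN}{{\mathbb{N}}}
\newcommand{\bbR}{{\mathbb{R}}}

\begin{document}
\title{Mean Shift Beyond Convex Profiles:\\
Necessary and Sufficient Conditions for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{%
\begin{abstract}
The mean shift (MS) algorithm is a fixed-point iteration for locating modes of
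a kernel density estimate. Yamasaki and Tanaka proved that it converges for
subanalytic kernels with a convex profile and a Lipschitz-continuous gradient.
We remove the smoothness requirement and replace convexity by two weaker scalar
conditions, for all kernels definable in an o-minimal structure. For compactly
supported kernels in dimension three or higher, the two conditions are also
necessary: if either fails, the algorithm has a periodic orbit on some finite
data set. In dimension one, the first condition alone suffices. In particular,
the MS algorithm always converges with the cosine kernel and with the standard
$C^\infty$ bump kernel, whose profile is not convex, whereas it can cycle with
the tricube kernel.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:Intro}
The mean shift (MS) algorithm \cite{FH75,Cheng95,CM02} is a standard tool for
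clustering, image segmentation, and mode estimation. It repeatedly moves a point
to a weighted mean of the data around it, with the aim of reaching a mode of the
kernel density estimate (KDE). Clusters and mode estimates are defined by the
limits of these iterations, so one needs to know for which kernels the limits
exist.

The broadest guarantee we know of that holds for every data set, bandwidth, and
dimension is due to Yamasaki and Tanaka \cite[Theorem 2]{YT23}. It requires the
kernel to be subanalytic, to have a Lipschitz-continuous gradient, and to have a
convex profile. The second requirement excludes the cosine kernel, and
\cite[footnote 2]{YT23} reports that an attempt to avoid it did not succeed. The
third has been the starting point of the theory since \cite{CM02}, because it
makes MS a minorize-maximize (MM) algorithm. It excludes the tricube kernel and
the standard bump kernel.

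This paper determines what is needed in place of these two requirements. Our
results are as follows.
\begin{itemize}
\item The MS algorithm converges under two conditions on the kernel which
together are strictly weaker than convexity of the profile
(Theorem~\ref{thm:main}). The kernel need not be differentiable, and
subanalyticity is relaxed to definability. In particular, the whole conclusion
of \cite[Theorem 2]{YT23} holds without its smoothness assumption
(Theorem~\ref{thm:convex}).
\item For a compactly supported kernel in dimension $d\ge3$, the failure of
either condition produces a periodic orbit (Theorem~\ref{thm:cycle}). We thus
obtain an exact characterization of the compactly supported definable kernels
for which the algorithm always converges (Theorem~\ref{thm:iff}).
\item For $d=1$ the first condition alone gives convergence, even without
definability (Theorem~\ref{thm:1d}). Some kernels therefore always give
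convergence on the line but not in $\bbR^3$.
\end{itemize}
The rate estimates of \cite[Theorem 3]{YT23} also carry over, under a mild
additional condition (Theorem~\ref{thm:rate}).

Section~\ref{sec:MS} sets up the algorithm and the two conditions, and
Section~\ref{sec:Related} discusses earlier work. Section~\ref{sec:Prelim}
collects the facts on definable functions that we use. The theorems are stated
in Section~\ref{sec:Main}, and Section~\ref{sec:Concl} lists the questions that
remain. All proofs are in the supplementary sections following the references.

\section{MS Algorithm}
\label{sec:MS}
Let $\bx_1,\ldots,\bx_n\in\bbR^d$ be data points, not necessarily distinct. The
KDE with kernel $K$ and bandwidth $h>0$ is $(nh^d)^{-1}\sum_iK((\bx-\bx_i)/h)$.
We work with the following class of kernels throughout.

\begin{assumption}
\label{asm:basic}
One has $K(\bx)=k(\|\bx\|)$, where
\begin{align}
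k(r)=\int_r^\infty g(u)\,u\,du,\qquad 0<k(0)<\infty.
\end{align}
The weight function $g:[0,\infty)\to[0,\infty)$ is bounded and continuous at
$0$. At each $r>0$ it has one-sided limits $g(r-)$ and $g(r+)$, and $g(r)$ lies
between them.
\end{assumption}

We write $R=\sup\{r\mid k(r)>0\}\in(0,\infty]$ and $\bar g=\sup g$. Thus
$k(r)>0$ exactly when $r<R$, and $g(r)=0$ for $r>R$. The profile of $K$ is the
function $u\mapsto k(\sqrt{2u})$. It is convex if and only if $g$ is
non-increasing. Every kernel satisfying \cite[Assumptions 1 and 2]{YT23}
satisfies Assumption~\ref{asm:basic}, with $g(r)=\check K(r^2/2)$ in the notation
of that paper, whichever subgradients are chosen in defining $\check K$.

Rescaling the data reduces any bandwidth to $h=1$, and constant factors do not
affect the algorithm. We therefore take the KDE to be
$f(\bx)=\sum_{i=1}^nk(\|\bx-\bx_i\|)$. From an initial estimate
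$\by_1\in\bbR^d$, the MS algorithm generates the mode estimate sequence
\begin{align}
\label{eq:MS}
\by_{t+1}=\frac{\sum_{i=1}^ng(\|\bx_i-\by_t\|)\,\bx_i}
{\sum_{i=1}^ng(\|\bx_i-\by_t\|)},
\end{align}
with $\by_{t+1}=\by_t$ if the denominator vanishes. The vector field
$\bv(\by)=\sum_ig(\|\bx_i-\by\|)(\bx_i-\by)$, which is $\nabla f$ when $g$ is
continuous, satisfies
\begin{align}
\label{eq:v}
\|\bv(\by_t)\|\le n\bar g\,\|\by_{t+1}-\by_t\|.
\end{align}

Our first condition allows the weight to grow with the distance, provided that
it grows less than proportionally.

\begin{assumption}
\label{asm:growth}
One has $g(0)>0$, and $g(r)/r$ is strictly decreasing on $(0,R)$.
\end{assumption}

The second half of this assumption says that $k$ is strictly convex on $[0,R)$
as a function of $r^3$. Convexity of the profile is convexity as a function
of $r^2$.

To motivate the second condition, put $r_i=\|\bx_i-\by_t\|$,
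$s_i=\|\bx_i-\by_{t+1}\|$, and $\ell=\|\by_{t+1}-\by_t\|$. Since
$r_i^2-s_i^2-\ell^2=2\langle\by_{t+1}-\by_t,\bx_i-\by_{t+1}\rangle$, the update
\eqref{eq:MS} gives
\begin{align}
\label{eq:balance}
\sum_{i=1}^ng(r_i)(r_i^2-s_i^2-\ell^2)=0.
\end{align}
We attach to this identity a multiplier that may depend on the step length.

\begin{assumption}
\label{asm:ascent}
For each $\ell\in(0,R)$ there exists $\lambda\in\bbR$ such that
\begin{align}
\label{eq:ascent}
k(s)-k(r)\ge\frac{\lambda}{2}\,g(r)\,(r^2-s^2-\ell^2)
\qquad\text{for all }r,s\ge0\text{ with }|r-s|\le\ell\le r+s.
\end{align}
\end{assumption}

For $0<\ell<R$, summing \eqref{eq:ascent} over the data and using
\eqref{eq:balance} yields $f(\by_{t+1})\ge f(\by_t)$. By comparison, the MM
argument rests on the stronger inequality
$k(s)-k(r)\ge\frac12g(r)(r^2-s^2)$, which gives an increase of order $\ell^2$.
Assumption~\ref{asm:ascent} provides no such margin. The following tests are
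convenient in practice.

\begin{proposition}
\label{prop:test}
Under Assumption~\ref{asm:basic}, each of the following implies both
Assumptions~\ref{asm:growth} and \ref{asm:ascent}:
\begin{itemize}
\item[{\rm(a1)}] Assumption~\ref{asm:growth} holds, and
$k(r)-k(s)\le g(r)\,s\,(s-r)$ for $0\le r<s<R$.
\item[{\rm(a2)}] $g(s)\le(2-r/s)\,g(r)$ for $0\le r<s<R$.
\end{itemize}
\end{proposition}

Since $2-r/s>1$, every convex profile satisfies (a2).

\section{Related Work}
\label{sec:Related}
Comaniciu and Meer \cite{CM02} showed that the values $f(\by_t)$ increase when
the profile is convex, and Fashing and Tomasi \cite{FT05} gave the MM
interpretation. Li, Hu, and Wu \cite{LHW07} pointed out a gap in the original
argument for the convergence of $(\by_t)_{t\in\bbN}$ and closed it for KDEs with
finitely many critical points. Aliyari Ghassabeh \cite{AG13} treated convex
profiles in dimension one. For the Epanechnikov kernel the algorithm stops after
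finitely many steps \cite{CM99,HFS18}. Yamasaki and Tanaka used the
{\L}ojasiewicz inequality to handle analytic kernels \cite{YT20} and then
subanalytic kernels with a Lipschitz-continuous gradient \cite{YT23}. More
recently, Pal \cite{Pal25} proved convergence for completely monotone profiles
when the bandwidth is large relative to the data. That class is not contained in
ours, but its profiles are again convex. We know of no earlier guarantee for
arbitrary data and bandwidths with a non-convex profile, nor of a converse such
as Theorem~\ref{thm:cycle}.

Several ideas in our proofs come from elsewhere. The update \eqref{eq:MS} is an
instance of iteratively reweighted least squares. For the loss $r^p$, that
method is known to lose local stability at $p=3$ \cite{Osborne85,APS19}; see
\cite{Chen84} for the corresponding location problem.
Assumption~\ref{asm:growth} is a global form of this threshold. The slack in the
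MM inequality was used in \cite{YT20} to justify over-relaxation, and here it is
used to enlarge the class of kernels. We apply the non-smooth
Kurdyka--{\L}ojasiewicz inequality \cite{Kurdyka98,BDLS07} at the current
iterate, as Absil, Mahony, and Andrews \cite{AMA05} do in the analytic case. The
derivation of rates follows Attouch and Bolte \cite{AB09}. Finally,
Theorem~\ref{thm:1d} is modeled on Coppel's theorem \cite{Coppel55} that all
orbits of a continuous self-map of a compact interval converge if none has
period two. We argue directly, since the MS map may be discontinuous.

\section{Preliminaries: Definable Functions}
\label{sec:Prelim}
\begin{definition}[Definability]
An o-minimal structure consists of a Boolean algebra of subsets of $\bbR^m$ for
each $m\in\bbN$, such that the whole family contains the semialgebraic sets and
is closed under Cartesian products and coordinate projections, and such that its
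subsets of $\bbR$ are the finite unions of points and intervals. A function is
definable in the structure if its graph belongs to the family.
\end{definition}

We use the following facts; see \cite{DM96}. Definability in a given structure
is preserved by sums, products, quotients, compositions, and differentiation. A
definable function on an interval is $C^1$ and monotone on each of finitely many
subintervals that cover all but finitely many points. The globally subanalytic
sets form an o-minimal structure, which contains the restriction of any
continuous subanalytic function to a compact interval. A larger o-minimal
structure contains the exponential function as well.

\begin{proposition}[{\cite{BDLS07}; Theorem 11 and Corollary 12 of the arXiv version}]
\label{prop:KL}
Let $F:\bbR^d\to\bbR$ be continuous and definable, let $U\subset\bbR^d$ be
bounded, and let $F^*\in\bbR$. There exist $\epsilon>0$ and a continuous,
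increasing, definable function $\psi$ on $[0,\epsilon)$, of class $C^1$ on
$(0,\epsilon)$ and with $\psi(0)=0$, such that
\begin{align}
\psi'(F^*-F(\by))\,\|\bp\|\ge1
\end{align}
for every $\by\in U$ with $0<F^*-F(\by)<\epsilon$ and every Clarke subgradient
$\bp$ of $F$ at $\by$. If $F$ is globally subanalytic, one can take
$\psi(u)=Cu^{1-\theta}$ with $C>0$ and $\theta\in[0,1)$.
\end{proposition}

We may take $\psi$ concave. Indeed, $\psi'$ is monotone near $0$, and if it is
non-decreasing there, $\psi$ can be replaced by a linear function.

A \emph{critical point} of $f$ is a point at which $\bm0$ is a Clarke
subgradient. Under Assumption~\ref{asm:growth} the function
$f+n\bar g\|\cdot\|^2$ is convex (Lemma~\ref{lem:growth}), so this means
$\nabla f=\bm0$ wherever $f$ is differentiable.

\section{Main Results: Convergence Theorems and Their Converses}
\label{sec:Main}
\subsection{Convergence to a Critical Point}
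The last assumption holds for all analytic or subanalytic kernels that satisfy
Assumption~\ref{asm:basic}.

\begin{assumption}
\label{asm:def}
For each $\rho>0$, the restriction of $k$ to $[0,\rho]$ is definable in an
o-minimal structure.
\end{assumption}

Call a radius $r\in(0,R)$ \emph{exceptional} if there is no $\alpha\in[0,1)$ for
which $g(u)/u^\alpha$ is non-increasing in a neighborhood of $r$. A kernel with
a convex profile has no exceptional radius, since one can take $\alpha=0$.

\begin{theorem}[Convergence guarantee]
\label{thm:main}
Suppose that Assumptions~\ref{asm:basic}--\ref{asm:def} hold. For every
dimension, data set, and initial estimate, the mode estimate sequence converges
to a critical point $\bar\by$ of $f$. If none of the distances
$\|\bx_i-\bar\by\|$ is exceptional, then also
$\sum_{t=1}^\infty\|\by_{t+1}-\by_t\|<\infty$.
\end{theorem}

Proofs based on the {\L}ojasiewicz inequality usually need a bound
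$f(\by_{t+1})-f(\by_t)\ge c\|\by_{t+1}-\by_t\|^2$. Our assumptions do not supply
it, and they do not rule out a long step that leaves $f$ unchanged. We use two
substitutes. First, the bound does hold for short steps away from a finite set
(Lemma~\ref{lem:short}). Second, a step that leaves $f$ unchanged strictly
decreases the distance to the farthest data point of positive weight
(Lemma~\ref{lem:level}). This distance serves as a second Lyapunov function.

Theorem~\ref{thm:main} and Proposition~\ref{prop:test} (a2) immediately give the
following special case.

\begin{theorem}[Corollary of Theorem~\ref{thm:main}]
\label{thm:convex}
Suppose that Assumptions~\ref{asm:basic} and \ref{asm:def} hold and that the
profile is convex. Then every mode estimate sequence has finite length and
converges to a critical point of $f$.
\end{theorem}

This contains \cite[Theorem 2]{YT23} and shows that its differentiability and
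Lipschitz assumptions can be deleted.

\subsection{Necessity of the Conditions}
By a \emph{cycle} we mean a periodic mode estimate sequence with least period at
least two.

\begin{theorem}[Existence of cycles]
\label{thm:cycle}
Suppose that Assumption~\ref{asm:basic} holds with $R<\infty$, and let $d\ge3$.
If Assumption~\ref{asm:growth} or Assumption~\ref{asm:ascent} fails, then the MS
algorithm has a cycle on some finite data set in $\bbR^d$.
\end{theorem}

When Assumption~\ref{asm:ascent} fails, a separation argument yields a single
step that lowers the density. The work lies in returning to the start of that
step. We join its end to its start by a planar path along which the density
rises. We then force the iterates to follow this path by adding data off the
plane, placed so that each added point affects only one iterate.
Theorems~\ref{thm:main} and \ref{thm:cycle} together give our characterization.

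\begin{theorem}[Characterization]
\label{thm:iff}
Suppose that Assumptions~\ref{asm:basic} and \ref{asm:def} hold with $R<\infty$,
and fix $d\ge3$. The following are equivalent:
\begin{itemize}
\item[{\rm(b1)}] The mode estimate sequence converges for every data set in
$\bbR^d$ and every initial estimate.
\item[{\rm(b2)}] The MS algorithm has no cycle on any data set in $\bbR^d$.
\item[{\rm(b3)}] Assumptions~\ref{asm:growth} and \ref{asm:ascent} hold.
\end{itemize}
\end{theorem}

On the line there is no room for a return path, and the answer is different.

\begin{theorem}[One-dimensional case]
\label{thm:1d}
Suppose that Assumption~\ref{asm:basic} holds.
\begin{itemize}
\item[{\rm(c1)}] If $d=1$ and Assumption~\ref{asm:growth} holds, then every mode
estimate sequence converges to a critical point of $f$.
\item[{\rm(c2)}] If $g$ is continuous on $[0,R)$ and Assumption~\ref{asm:growth}
fails, then in every dimension there is a cycle of period two on a data set of
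two points.
\end{itemize}
\end{theorem}

Table~\ref{tab:Kernel} applies these results to specific kernels. It settles the
three kernels for which \cite[Table 1]{YT23} has no unconditional guarantee: the
algorithm always converges with the cosine kernel and with $(1-r^2)_+^{3/2}$,
and it can cycle with the tricube kernel. The family
\begin{align}
\label{eq:quartic}
k(r)\propto(1-r^2)_+(1+cr^2),\qquad -1\le c\le1,
\end{align}
where $(\cdot)_+=\max\{\cdot,0\}$, illustrates the gain. The earlier guarantees
cover $c=-1$ (biweight) and $c=0$ (Epanechnikov), and the profile is convex only
for $c\le0$. In every dimension, convergence for all data holds if and only if
$c\le1/3$.

\begin{table}[t]
\centering
\caption{Behavior of the MS algorithm for some kernels satisfying
Assumptions~\ref{asm:basic} and \ref{asm:def}. ``Converges'' refers to all data
and initial estimates, and ``cycles'' to some. Entries hold in every dimension
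unless one is specified.}
\label{tab:Kernel}
\begin{tabular}{c|c|cc|cc|l}
\toprule
Kernel & $k(r)\propto$ & Convex profile & Lipschitz $\nabla K$ &
Asm.~\ref{asm:growth} & Asm.~\ref{asm:ascent} & Behavior\\
\midrule
Gaussian & $e^{-r^2/2}$ & \checkmark & \checkmark & \checkmark & \checkmark &
converges \cite{YT20}\\
Biweight & $(1-r^2)_+^2$ & \checkmark & \checkmark & \checkmark & \checkmark &
converges \cite{YT23}\\
-- & $(1-r^2)_+^p$, $1<p<2$ & \checkmark & $\times$ & \checkmark & \checkmark &
converges (Thm.~\ref{thm:convex})\\
Cosine & $\cos(\frac{\pi}{2}\min\{r,1\})$ & \checkmark & $\times$ & \checkmark &
\checkmark & converges (Thm.~\ref{thm:convex})\\
Bump & $e^{-1/(1-r^2)}$ for $r<1$, else $0$ & $\times$ & \checkmark &
\checkmark & \checkmark & converges (Thm.~\ref{thm:main})\\
-- & \eqref{eq:quartic}, $0<c\le\frac13$ & $\times$ & $\times$ & \checkmark &
\checkmark & converges (Thm.~\ref{thm:main})\\
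-- & \eqref{eq:quartic}, $\frac13<c\le1$ & $\times$ & $\times$ & $\times$ & &
cycles (Thm.~\ref{thm:1d})\\
Tricube & $(1-r^3)_+^3$ & $\times$ & \checkmark & $\times$ & &
cycles (Thm.~\ref{thm:1d})\\
-- & $(13-3r^2-10r^3)_+$ & $\times$ & $\times$ & \checkmark & $\times$ &
converges for $d=1$ (Thm.~\ref{thm:1d}),\\
&&&&&& cycles for $d\ge3$ (Thm.~\ref{thm:cycle})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence Rate}
We say that $f$ admits the exponent $\theta\in[0,1)$ at $\bar\by$ if there is
$c>0$ such that $\|\bv(\by)\|\ge c\{f(\bar\by)-f(\by)\}^\theta$ for all $\by$
near $\bar\by$ with $f(\by)<f(\bar\by)$. For a subanalytic kernel satisfying
Assumptions~\ref{asm:basic} and \ref{asm:growth}, such an exponent exists by
Proposition~\ref{prop:KL} and Lemma~\ref{lem:growth} (iii).

\begin{theorem}[Convergence rate]
\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, suppose that none of the distances
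$\|\bx_i-\bar\by\|$ is exceptional and that $f$ admits the exponent $\theta$ at
$\bar\by$.
\begin{itemize}
\item[{\rm(d1)}] If $\theta<\frac12$, then $\by_t=\bar\by$ for all large $t$.
\item[{\rm(d2)}] If $\theta=\frac12$, then $\|\by_t-\bar\by\|=O(q^t)$ and
$f(\bar\by)-f(\by_t)=O(q^{2t})$ for some $q\in(0,1)$.
\item[{\rm(d3)}] If $\theta>\frac12$, then
$\|\by_t-\bar\by\|=O(t^{-\frac{1-\theta}{2\theta-1}})$ and
$f(\bar\by)-f(\by_t)=O(t^{-\frac1{2\theta-1}})$.
\end{itemize}
\end{theorem}

None of the kernels in the first six rows of Table~\ref{tab:Kernel} has an
exceptional radius.

\section{Conclusion and Future Work}
\label{sec:Concl}
Convergence of the MS algorithm requires neither a smooth kernel nor a convex
profile. For definable kernels, Assumptions~\ref{asm:growth} and
\ref{asm:ascent} are sufficient in every dimension. They are necessary when the
support is compact and $d\ge3$.

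We have not determined whether Assumption~\ref{asm:ascent} is necessary for
$d=2$, or for kernels of unbounded support when $d\ge2$. Our construction uses
both a third coordinate and the vanishing of the weights at a distance. It also
uses repeated data points in special positions, and we do not claim that the
resulting cycles are stable. It would be of interest to know which kernels admit
attracting cycles.

\clearpage
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}

\section*{S1 Proofs of Theorems}
Assumption~\ref{asm:basic} is in force throughout. Theorems~\ref{thm:convex} and
\ref{thm:iff} were deduced in the main text, and we prove the other results
here.

For $r>0$ let $\Gamma(r)$ be the closed interval with end points $g(r-)$ and
$g(r+)$, and let $\Gamma(0)=\{g(0)\}$. If $r_j\to r$ and $g(r_j)\to w$, then
$w\in\Gamma(r)$. Since $g$ has one-sided limits everywhere, it has at most
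countably many discontinuities. A \emph{step} from $\ba$ to $\bb$ is a choice of
weights
\begin{align}
\label{eq:step}
w_i\in\Gamma(\|\bx_i-\ba\|),\quad i=1,\ldots,n,\qquad\text{such that}\qquad
\sum_{i=1}^nw_i(\bx_i-\bb)=\bm0.
\end{align}
Every MS update is a step. So is every limit of MS updates along which the two
end points and the weights converge. For a mode estimate sequence we write
\[
\ell_t=\|\by_{t+1}-\by_t\|,\qquad \Delta_t=f(\by_{t+1})-f(\by_t).
\]

\medskip\noindent\textbf{Technical Lemmas on the Kernel}

\begin{lemma}
\label{lem:closure}
Fix $\ell>0$ and $\lambda$. Suppose that \eqref{eq:ascent} holds for those pairs
$(r,s)$ in its range for which $g$ is continuous at $r$. Then it holds for all
pairs in its range, even with $g(r)$ replaced by any $w\in\Gamma(r)$.
\end{lemma}
\begin{proof}
The pairs in question are $(\|\bx\|,\|\bx-\ell\be_1\|)$ with $\bx\in\bbR^2$,
where $\be_1$ is the first basis vector. If $g$ is discontinuous at $r=\|\bx\|$,
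then $r>0$. Apply the inequality to $\sigma\bx$, and let $\sigma\to1$ from
either side through values for which $g$ is continuous at $\sigma r$. This gives
the claim for $w=g(r\pm)$, and the inequality is affine in $w$.
\end{proof}

\begin{lemma}
\label{lem:growth}
Under Assumption~\ref{asm:growth}, the following hold.
\begin{itemize}
\item[{\rm(i)}] If $r<R$, every element of $\Gamma(r)$ is positive. If $0<r<s$,
$w\in\Gamma(r)$, and $w'\in\Gamma(s)$, then $w/r\ge w'/s$, with strict
inequality if $w>0$.
\item[{\rm(ii)}] If $r>0$, $s\ge0$, and $w\in\Gamma(r)$, then
$k(s)-k(r)\ge w(r^3-s^3)/(3r)$, with strict inequality if $w>0$ and $s\ne r$.
\item[{\rm(iii)}] The function $f+n\bar g\|\cdot\|^2$ is convex, and
\begin{align}
\label{eq:weak}
f(\bz)\ge f(\by)+\langle\bv(\by),\bz-\by\rangle-n\bar g\|\bz-\by\|^2
\qquad\text{for all }\by,\bz.
\end{align}
Hence $\bv(\by)$ is a Clarke subgradient of $f$ at $\by$, and the limit of any
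convergent mode estimate sequence is a critical point.
\end{itemize}
\end{lemma}
\begin{proof}
The function $g(u)/u$ is strictly decreasing, and hence positive, on $(0,R)$. It
vanishes beyond $R$. This gives (i). Part (ii) follows by comparing $g(u)/u$
with $w/r$ in $k(s)-k(r)=\int_s^r\{g(u)/u\}u^2\,du$.

For (iii), let $0<r<s$. By (i),
\[
g(s)s-g(r)r\le\frac{g(s)}{s}(s^2-r^2)\le2\bar g(s-r).
\]
Thus $r\{2\bar g-g(r)\}$ is non-negative and non-decreasing. Its primitive
$k(r)+\bar gr^2$ is therefore convex and non-decreasing, with subgradient
$r\{2\bar g-g(r)\}$ at $r$. It follows that $K(\bx)+\bar g\|\bx\|^2$ is convex,
with subgradient $\{2\bar g-g(\|\bx\|)\}\bx$ at $\bx$. Summing over the data
gives the convexity claim and \eqref{eq:weak}. If $\by_t\to\bar\by$, then
$\bv(\by_t)\to\bm0$ by \eqref{eq:v}. Passing to the limit in \eqref{eq:weak}
gives $f(\bz)\ge f(\bar\by)-n\bar g\|\bz-\bar\by\|^2$, so $\bm0$ is a
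subgradient at $\bar\by$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:test}}

\begin{proof}
Assume (a1). We claim that $k(s)-k(r)\ge g(r)s(r-s)$ for all $r,s\ge0$. For
$r<s<R$ this is the hypothesis. It extends to $r<R\le s$ because $k$ is
continuous and vanishes on $[R,\infty)$, and it is trivial for $R\le r<s$ and
for $r=s$. For $s<r$ it follows from Lemma~\ref{lem:growth} (ii) and
$r^2+rs+s^2\ge3rs$. If $\ell\ge|r-s|$, then $r^2-s^2-\ell^2\le2s(r-s)$. Hence
\eqref{eq:ascent} holds with $\lambda=1$.

Assume (a2). If $g(r)=0$ for some $r<R$, then $g$ vanishes on $(r,R)$,
contradicting $k(r)>0$. So $g>0$ on $[0,R)$. Since $2-r/s<s/r$ for $0<r<s$,
Assumption~\ref{asm:growth} follows. Moreover,
$k(r)-k(s)\le g(r)\int_r^s(2u-r)\,du=g(r)s(s-r)$ for $0\le r<s<R$, so (a1)
holds.
\end{proof}

\noindent\textbf{Technical Lemmas for Theorem~\ref{thm:main}}

\begin{lemma}[Steps without increase]
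\label{lem:level}
Suppose that Assumptions~\ref{asm:growth} and \ref{asm:ascent} hold. Consider a
step from $\ba$ to $\bb\ne\ba$ with $f(\ba)>0$, and let $J=\{i\mid w_i>0\}$.
Then $f(\bb)\ge f(\ba)$. If $f(\bb)=f(\ba)$, then
\begin{align}
\label{eq:level}
\max_{i\in J}\|\bx_i-\bb\|<\max_{i\in J}\|\bx_i-\ba\|\le R.
\end{align}
\end{lemma}
\begin{proof}
Put $r_i=\|\bx_i-\ba\|$, $s_i=\|\bx_i-\bb\|$, $\ell=\|\bb-\ba\|$, and
\[
q_i=\langle\bb-\ba,\bx_i-\bb\rangle=\tfrac12(r_i^2-s_i^2-\ell^2).
\]
By \eqref{eq:step}, $\sum_iw_iq_i=0$. Every $i\in J$ has $r_i\le R$. Since
$f(\ba)>0$, some $i$ has $r_i<R$, and this $i$ lies in $J$. As $\bb-\ba$ is an
average of the vectors $\bx_i-\ba$, $i\in J$, with positive coefficients, we get
$\ell<R$. Assumption~\ref{asm:ascent} and Lemma~\ref{lem:closure} give
$k(s_i)-k(r_i)\ge\lambda w_iq_i$ for all $i$. Summing proves $f(\bb)\ge f(\ba)$.

Now let $f(\bb)=f(\ba)$. Then
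\begin{align}
\label{eq:equal}
k(s_i)-k(r_i)=\lambda w_iq_i\qquad\text{for all }i.
\end{align}
Take any $i\in J$ with $s_i\ge r_i$. To prove \eqref{eq:level} it suffices to
find $j\in J$ with $s_i<r_j$. Since $q_i<0$, there is $j\in J$ with $q_j>0$. In
particular $r_j>\ell$ and $r_j>s_j$. We may assume $s_i>\ell$, since otherwise
we are done. Then $r_i\ge s_i-\ell>0$. Define
\[
H(r,s)=\frac{2(r^3-s^3)}{3r(r^2-s^2-\ell^2)},\qquad
\Lambda(u)=1+\frac{\ell^2}{3u(u-\ell)}\quad(u>\ell).
\]
By \eqref{eq:equal}, Lemma~\ref{lem:growth} (ii), and the signs of $q_j$ and
$q_i$,
\begin{align}
\label{eq:sandwich}
H(r_j,s_j)<\lambda\le H(r_i,s_i).
\end{align}

For fixed $r>\ell$, the function $H(r,\cdot)$ is increasing on
$[r-\ell,\sqrt{r^2-\ell^2})$, because its derivative has the sign of
\[
2s(r^3-s^3)-3s^2(r^2-s^2-\ell^2)=s\{(r-s)^2(2r+s)+3s\ell^2\}>0.
\]
Hence $H(r_j,s_j)\ge H(r_j,r_j-\ell)=\Lambda(r_j)$. In particular $\lambda>0$,
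so \eqref{eq:sandwich} forces $s_i>r_i$. From $s_i-r_i\le\ell$ we get
$s_i^2+\ell^2-r_i^2\ge2s_i(s_i-r_i)$, and therefore
\[
H(r_i,s_i)\le\frac{r_i^2+r_is_i+s_i^2}{3r_is_i}
=1+\frac{(s_i-r_i)^2}{3r_is_i}\le\Lambda(s_i).
\]
Thus $\Lambda(r_j)<\Lambda(s_i)$. Since $\Lambda$ is decreasing, $s_i<r_j$.
\end{proof}

Let $Z$ be the set of points that lie on a segment joining two distinct data
points and whose distance to some data point is exceptional.

\begin{lemma}[Sufficient increase for short steps]
\label{lem:short}
Suppose that Assumptions~\ref{asm:growth} and \ref{asm:def} hold. Then $Z$ is
finite. Suppose further that, along a subsequence, $0<\ell_t\to0$ and
$\by_t\to\ba$, where $\ba\notin Z$ and $f(\ba)>0$. Then
$\liminf\Delta_t/\ell_t^2>0$ along that subsequence.
\end{lemma}
\begin{proof}
On a bounded interval, $g(u)=-k'(u)/u$ with finitely many exceptions, so $g$ is
definable and piecewise $C^1$ there. The derivative of the strictly decreasing
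function $g(u)/u$ vanishes on no subinterval of $(0,R)$. By definability it has
finitely many zeros in each bounded part of $(0,R)$. If $g$ is $C^1$ near $r$ and
this derivative is negative at $r$, then $ug'(u)/g(u)\le\alpha$ near $r$ for
some $\alpha\in[0,1)$, so $r$ is not exceptional. Hence every bounded interval
contains finitely many exceptional radii. A segment meets a sphere in at most
two points, so $Z$ is finite.

For the second claim, it suffices to prove it after passing to an arbitrary
further subsequence along which $(\by_{t+1}-\by_t)/\ell_t\to\be$ and
$g(\|\bx_i-\by_t\|)\to w_i$ for all $i$. By \eqref{eq:balance},
$\Delta_t=\sum_iE_{i,t}$, where, with $r=\|\bx_i-\by_t\|$ and
$s=\|\bx_i-\by_{t+1}\|$,
\begin{align}
\label{eq:E}
E_{i,t}=k(s)-k(r)-\frac{g(r)}2(r^2-s^2-\ell_t^2)
=\frac{g(r)}2\ell_t^2-\int_r^s\{g(u)-g(r)\}u\,du.
\end{align}

Suppose first that $\bx_i=\ba$, so that $r,s\to0$. The definable function
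$ug'(u)$ has a limit in $[-\infty,\infty]$ as $u\to0$, and this limit is $0$
because $g$ is bounded. Given $\epsilon>0$, all sufficiently small $r,u\ge0$
therefore satisfy $|g(u)-g(r)|u\le2\epsilon|u-r|$. For $u\ge2r$ this follows
from the continuity of $g$ at $0$. For $0<u<2r$ it follows from the mean value
bound $|g(u)-g(r)|\le\epsilon|u-r|/\min\{u,r\}$. Since $|s-r|\le\ell_t$, we
obtain
\begin{align}
\label{eq:E0}
E_{i,t}/\ell_t^2\to w_i/2.
\end{align}

Suppose next that $\bar r_i=\|\bx_i-\ba\|>0$. Choose $\alpha_i\in[0,1]$ such
that $g(u)/u^{\alpha_i}$ is non-increasing near $\bar r_i$. The choice
$\alpha_i=1$ is always possible by Lemma~\ref{lem:growth} (i), and we take
$\alpha_i<1$ if $\bar r_i<R$ and $\bar r_i$ is not exceptional. For large $t$,
whichever of $r$ and $s$ is larger,
\[
\int_r^s\{g(u)-g(r)\}u\,du\le g(r)\int_r^s\{(u/r)^{\alpha_i}-1\}u\,du
=g(r)\Bigl\{\frac{\alpha_i}2+o(1)\Bigr\}(s-r)^2.
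\]
Also $(r-s)/\ell_t\to\langle\be,\bx_i-\ba\rangle/\bar r_i$. Hence
\begin{align}
\label{eq:E1}
\liminf\frac{E_{i,t}}{\ell_t^2}\ge\frac{w_i}2
\biggl(1-\alpha_i\frac{\langle\be,\bx_i-\ba\rangle^2}{\bar r_i^2}\biggr)\ge0.
\end{align}

It remains to show that one of the right-hand sides in \eqref{eq:E0} and
\eqref{eq:E1} is positive. If none is, every $i$ with $w_i>0$ has $\bx_i\ne\ba$,
$\alpha_i=1$, and $\bx_i-\ba$ parallel to $\be$. Since $f(\ba)>0$, some $i$ has
$\|\bx_i-\ba\|<R$. This $i$ has $w_i>0$, so its distance from $\ba$ is
exceptional. Moreover $\sum_iw_i(\bx_i-\ba)=\bm0$, so the line $\ba+\bbR\be$
contains data points on both sides of $\ba$. Thus $\ba\in Z$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:growth} (iii), a limit is automatically a critical point. If
$\ell_t=0$ for some $t$, the sequence is constant from then on. We therefore
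assume $\ell_t>0$ for all $t$. Then $\by_t$ lies in the convex hull of the data
for $t\ge2$. By \eqref{eq:balance} with $t=1$, some $i$ with $g(r_i)>0$ has
$s_i<r_i\le R$, so $f(\by_2)>0$. Lemma~\ref{lem:level} now gives $\Delta_t\ge0$
for all $t\ge2$, and $f(\by_t)$ tends to some $f^*>0$.

Let $\Omega$ be the set of accumulation points of $(\by_t)$, on which $f=f^*$.
Call a step a \emph{limit step} if it is the limit of a subsequence of the
updates from $\by_t$ to $\by_{t+1}$, together with their weights. Its end points
lie in $\Omega$. Every subsequence of updates has a further subsequence that
converges to a limit step.

\smallskip\noindent\textbf{A summable quantity:}
Choose $\rho$ larger than the diameter of the data. Replacing $k(r)$ by
$k(\min\{r,\rho\})$ makes $f$ definable without changing it near the convex hull
of the data. So Proposition~\ref{prop:KL} applies, with a concave $\psi$, to the
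subgradients $\bv(\by_t)$. Put $\varepsilon_t=f^*-f(\by_t)$. For large $t$ with
$\varepsilon_t>0$, concavity and \eqref{eq:v} give
\[
\psi(\varepsilon_t)-\psi(\varepsilon_{t+1})\ge\psi'(\varepsilon_t)\Delta_t
\ge\frac{\Delta_t}{\|\bv(\by_t)\|}\ge\frac{\Delta_t}{n\bar g\,\ell_t}.
\]
If $\varepsilon_t=0$, then $\Delta_t=0$. Consequently,
\begin{align}
\label{eq:sum}
\sum_{t\ge2}\frac{\Delta_t}{\ell_t}<\infty.
\end{align}

\smallskip\noindent\textbf{Key claim:}
\emph{Let $D:\bbR^d\to\bbR$ be $1$-Lipschitz, and let
$\liminf_tD(\by_t)<\kappa\le\infty$. Suppose that $D(\bb)<D(\ba)$ for every
limit step from $\ba$ to $\bb\ne\ba$ with $D(\ba)<\kappa$. Then $D(\by_t)$
converges.}

Suppose that it does not. Since $Z$ is finite, we can choose $\beta_1,\beta_2$
with
\[
\liminf_tD(\by_t)<\beta_1<\beta_2<\min\{\kappa,\limsup_tD(\by_t)\},\qquad
[\beta_1,\beta_2]\cap D(Z)=\emptyset.
\]
Let $T$ be the set of $t\ge2$ for which $D(\by_t)<D(\by_{t+1})$ and the interval
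$[D(\by_t),D(\by_{t+1})]$ meets $[\beta_1,\beta_2]$. The sequence $D(\by_t)$
crosses $[\beta_1,\beta_2]$ upward infinitely often. Each crossing contributes
at least $\beta_2-\beta_1$ to $\sum_{t\in T}\ell_t$, so this sum is infinite. By
\eqref{eq:sum}, $\Delta_t/\ell_t^2\to0$ along a subsequence of $T$. We may
assume that this subsequence converges to a limit step from $\ba$ to $\bb$. Then
$D(\ba)\le\beta_2<\kappa$, $D(\bb)\ge\beta_1$, and $D(\bb)\ge D(\ba)$. The
hypothesis forces $\bb=\ba$. Hence $\ell_t\to0$ along the subsequence and
$D(\ba)\in[\beta_1,\beta_2]$, so $\ba\notin Z$. This contradicts
Lemma~\ref{lem:short} and proves the claim.

\smallskip\noindent\textbf{Every limit step has length zero:}
Let $I(\by)=\{i\mid\|\bx_i-\by\|<R\}$. Choose $\ba_0\in\Omega$ for which
$I=I(\ba_0)$ has the largest cardinality. This set is non-empty because
$f(\ba_0)>0$. Put
\[
D(\by)=\max_{i\in I}\|\bx_i-\by\|,\qquad\text{so that}\qquad
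\liminf_tD(\by_t)\le D(\ba_0)<R.
\]
Consider a limit step from $\ba$ to $\bb\ne\ba$ with $D(\ba)<R$, and let
$J=\{i\mid w_i>0\}$. Since $f(\ba)=f(\bb)=f^*$, inequality \eqref{eq:level}
holds. Together with Lemma~\ref{lem:growth} (i), it gives
\[
I\subseteq I(\ba)\subseteq J\subseteq I(\bb).
\]
By the choice of $I$ these sets coincide, and \eqref{eq:level} becomes
$D(\bb)<D(\ba)$. The key claim with $\kappa=R$ shows that $D(\by_t)$ converges.
So $D$ takes the constant value $D(\ba_0)<R$ on $\Omega$. A limit step with
$\bb\ne\ba$ would strictly decrease $D$, and hence there is none.

\smallskip\noindent\textbf{Convergence and finite length:}
The hypothesis of the key claim now holds vacuously for each coordinate
function, with $\kappa=\infty$. Hence $\by_t$ converges to some $\bar\by$. If no
distance $\|\bx_i-\bar\by\|$ is exceptional, then $\bar\by\notin Z$, and
Lemma~\ref{lem:short} gives $c_1>0$ such that
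\begin{align}
\label{eq:suff}
\Delta_t\ge c_1\ell_t^2\qquad\text{for all large }t.
\end{align}
With \eqref{eq:sum}, this yields $\sum_t\ell_t<\infty$.
\end{proof}

\noindent\textbf{Technical Lemmas for Theorem~\ref{thm:cycle}}

We first record two configurations on a line. They do not require $R<\infty$.

\begin{itemize}
\item[(e1)] Suppose that $g(0)=0$, and choose $r$ with $g(r)>0$. For the data
$\{0,r\}$, the MS update exchanges $0$ and $r$.
\item[(e2)] Suppose that $g(u)/u$ is not strictly decreasing on $(0,R)$. Then
there are $0<r<s<R$ with $g(r)/r\le g(s)/s$. We may assume $g(s)>0$, since
otherwise $g(r)=0$ and we can increase $s$ until $g(s)>0$. Take the data
$x_{1},x_2=\pm(r+s)/2$ and the points $z_2=-z_1=(s-r)/2$. With $z_3=z_1$, one has
\begin{align}
\label{eq:two}
\sum_{i=1}^2g(|x_i-z_t|)(x_i-z_{t+1})
=\frac{g(s)r-g(r)s}{s-r}\,(z_{t+1}-z_t),\qquad t=1,2.
\end{align}
In particular, $z_1,z_2$ is a cycle if $g(r)/r=g(s)/s$.
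\end{itemize}

Now let $R<\infty$. We work in $\bbR^3$ with basis $\be_1,\be_2,\be_3$, and put
$\Pi=\operatorname{span}(\be_1,\be_2)$ and
$\Pi'=\operatorname{span}(\be_1,\be_3)$. A measure or data set is called
\emph{symmetric} if it is invariant under the reflection in $\Pi$. Given
distinct points $\bz_1,\ldots,\bz_N\in\Pi$ with $N\ge2$, set $\bz_{N+1}=\bz_1$
and
\begin{align*}
U_t&=\{\bp\in\Pi\mid\|\bp-\bz_t\|<R,\ \|\bp-\bz_t\|<\|\bp-\bz_j\|
\text{ for all }j\in\{1,\ldots,N\}\setminus\{t\}\},\\
C_t&=\{c(\bz_{t+1}-\bp)\mid c>0,\ \bp\in U_t\}.
\end{align*}
Each $C_t$ is an open cone in $\Pi$ and contains $\bz_{t+1}-\bz_t$.

\begin{lemma}[Realization of a cycle]
\label{lem:steer}
Let $R<\infty$. Suppose that a symmetric probability measure $\mu$ on $\bbR^3$
satisfies
\begin{align}
\label{eq:cone}
\brho_t(\mu):=\int g(\|\bx-\bz_t\|)(\bx-\bz_{t+1})\,\mu(d\bx)\in C_t,
\qquad t=1,\ldots,N.
\end{align}
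Then $\bz_1,\ldots,\bz_N$ is a cycle of the MS algorithm on some finite data set
in $\bbR^3$.
\end{lemma}
\begin{proof}
Take a large independent sample from $\mu$ together with its mirror image. The
integrands in \eqref{eq:cone} are bounded and the cones are open. By the law of
large numbers, we obtain a finite symmetric data set such that, for all $t$,
\[
\brho_t:=\sum_ig(\|\bx_i-\bz_t\|)(\bx_i-\bz_{t+1})=c_t(\bz_{t+1}-\bp_t)
\qquad\text{with }c_t>0,\ \bp_t\in U_t.
\]
There are radii $r_*<R$ arbitrarily close to $R$ with $g(r_*)>0$. Choose one so
close to $R$ that
\begin{align}
\label{eq:hidden}
\|\bp_t-\bz_t\|<r_*,\qquad
\|\bp_t-\bz_j\|^2+r_*^2-\|\bp_t-\bz_t\|^2>R^2
\qquad\text{for all }t\text{ and }j\ne t.
\end{align}
For $M\in\bbN$ put
\[
n_t=\biggl\lceil\frac{Mc_t}{2g(r_*)}\biggr\rceil,\qquad
\bp_t'=\bz_{t+1}-\frac{M\brho_t}{2n_tg(r_*)}\in\Pi.
\]
Then $\bp_t'\to\bp_t$ as $M\to\infty$. Fix $M$ so large that \eqref{eq:hidden}
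holds with $\bp_t'$ in place of $\bp_t$. Form a new data set from $M$ copies of
the old one and, for each $t$, from $n_t$ copies of each of the two points
\[
\bp_t'\pm\bigl(r_*^2-\|\bp_t'-\bz_t\|^2\bigr)^{1/2}\be_3.
\]
These two points are at distance $r_*$ from $\bz_t$ and at distance greater than
$R$ from every other $\bz_j$. For the new data set, the total weight at $\bz_t$
is therefore positive, and
\[
\sum_ig(\|\bx_i-\bz_t\|)(\bx_i-\bz_{t+1})
=M\brho_t+2n_tg(r_*)(\bp_t'-\bz_{t+1})=\bm0.
\]
Thus the MS update maps $\bz_t$ to $\bz_{t+1}$.
\end{proof}

For a symmetric probability measure $\mu$ and $\by\in\Pi$, write
\[
F(\by)=\int k(\|\bx-\by\|)\,\mu(d\bx),\quad
G(\by)=\int g(\|\bx-\by\|)\,\mu(d\bx),\quad
\bV(\by)=\int g(\|\bx-\by\|)(\bx-\by)\,\mu(d\bx)\in\Pi.
\]

\begin{lemma}[Return path]
\label{lem:path}
Let $R<\infty$, and suppose that Assumption~\ref{asm:ascent} fails. Then there
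exist a symmetric probability measure $\mu$, a number $\ell'>0$, and a
$C^\infty$ path $\bzeta:[0,1]\to\Pi$ from $\ell'\be_1$ to $\bm0$ with the
following properties: $G$ and $\bV$ are continuous, the vector
$\bV(\bm0)-G(\bm0)\ell'\be_1$ is a positive multiple of $\be_1$, the path is
injective, and $\langle\bV(\bzeta),\bzeta'\rangle>0$ on $[0,1]$.
\end{lemma}
\begin{proof}
\textbf{The measure:}
Fix $\ell\in(0,R)$ for which no $\lambda$ satisfies \eqref{eq:ascent}. For
$\bx\in\Pi'$ put
\[
A(\bx)=k(\|\bx-\ell\be_1\|)-k(\|\bx\|),\qquad
B(\bx)=g(\|\bx\|)\,\ell\,(\langle\bx,\be_1\rangle-\ell).
\]
Inequality \eqref{eq:ascent} says that $A\ge\lambda B$ on $\Pi'$. Let $X$ be the
set of $\bx\in\Pi'$ such that $g$ is continuous at $\|\bx\|$. By
Lemma~\ref{lem:closure}, no $\lambda$ satisfies $A\ge\lambda B$ on $X$. Also $B$
is positive somewhere on $X$, because $k(\ell)>0$.

It follows that the convex hull of $\{(A(\bx),B(\bx))\mid\bx\in X\}$ meets the
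quadrant $(-\infty,0)\times(0,\infty)$. Otherwise, separation would give
$\lambda_0,\lambda_1\ge0$, not both zero, with $\lambda_0A\ge\lambda_1B$ on $X$,
and both $\lambda_0>0$ and $\lambda_0=0$ have just been excluded. So some
finitely supported probability measure on $X$ satisfies
\begin{align}
\label{eq:AB}
\int A\,d\mu<0<\int B\,d\mu.
\end{align}
The functions $A$ and $B$ are bounded, invariant under the reflection, and
continuous at each point of $X$. We may therefore symmetrize the measure and
convolve it with a narrow isotropic Gaussian on $\Pi'$ while keeping
\eqref{eq:AB}. The resulting measure $\mu$ is symmetric and has an everywhere
positive density on $\Pi'$.

Every sphere is $\mu$-null, and $g$ has countably many discontinuities. By
dominated convergence, $G$ and $\bV$ are continuous and $F$ is $C^1$ on $\Pi$,
with $\nabla F=\bV$. Write points of $\Pi$ as
$(\xi,\eta)=\xi\be_1+\eta\be_2$, and put $\phi(\xi)=F(\xi,0)>0$. Since $\mu$ is
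carried by $\Pi'$,
\[
\partial_\eta F(\xi,\eta)=-\eta\,G(\xi,\eta),\qquad F(\xi,R)=0.
\]
For $|\eta|<R$ one has $G(\xi,\eta)>0$, because $g$ is positive on a subset of
$(|\eta|,R)$ of positive measure. Hence $F(\xi,\cdot)$ maps $(0,R)$ onto
$(0,\phi(\xi))$ with negative derivative. In this notation \eqref{eq:AB} reads
\[
\phi(\ell)<\phi(0),\qquad\phi'(0)>\ell\,G(\bm0)>0.
\]
By Sard's theorem, $\phi$ has a regular value $c\in(\phi(\ell),\phi(0))$. Let
$\ell'\in(0,\ell)$ be the smallest positive solution of $\phi(\ell')=c$. Then
$\phi>c$ on $[0,\ell')$ and $\phi'(\ell')<0$. Since $\bV(\bm0)=\phi'(0)\be_1$,
the vector $\bV(\bm0)-G(\bm0)\ell'\be_1$ is a positive multiple of $\be_1$.

\smallskip\noindent\textbf{The path:}
Choose $\delta>0$ so small that $\phi>c$ on $[-\delta,\ell')$, that
$Q=(-\delta,\delta)$ has $F(Q)>c$, and that $F$ has positive derivative along
the closed segment from $Q$ to $\bm0$. Next choose $\epsilon>0$ so small that,
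with $P=(\ell'-\epsilon,\epsilon)$, the following hold:
\begin{itemize}
\item $F$ has positive derivative along the closed segment from $(\ell',0)$ to
$P$;
\item the minimum of $\phi$ on $[-\delta,\ell'-\epsilon]$ is attained at the
right end point;
\item $c<F(P)<F(Q)$.
\end{itemize}
Since $F(P)<\phi(\ell'-\epsilon)$, there is an affine function $\chi$ with a
small negative slope such that $\chi(\ell'-\epsilon)=F(P)$ and
$0<\chi<\min\{\phi,F(Q)\}$ on $[-\delta,\ell'-\epsilon]$. By the implicit
function theorem, the equation $F(\xi,\eta(\xi))=\chi(\xi)$ defines a $C^1$
function $\eta(\xi)\in(0,R)$ on that interval. It satisfies
$\eta(\ell'-\epsilon)=\epsilon$ and $\eta(-\delta)>\delta$.

Go straight from $(\ell',0)$ to $P$, then leftward along the graph of
$\eta(\cdot)$, then vertically down to $Q$, and finally straight to $\bm0$.
Parametrize the straight pieces affinely. This is a piecewise $C^1$ path on
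which the derivative of $F$ has a positive lower bound. Extend the first and
last pieces affinely, and convolve with a narrow even mollifier. The end points
do not move. By the uniform continuity of $\bV$ on compact sets, the resulting
smooth path $\bzeta$ still satisfies $\langle\bV(\bzeta),\bzeta'\rangle>0$. It
is injective because $F\circ\bzeta$ is strictly increasing.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:cycle}}

\begin{proof}
It suffices to treat $d=3$, since a cycle persists when the data are embedded
isometrically in a larger space. Suppose that Assumption~\ref{asm:growth} fails.
Then (e1) or (e2) gives a cycle directly, unless $g(r)/r<g(s)/s$ in (e2). In
that case, place the configuration on the $\be_1$-axis. By \eqref{eq:two}, the
uniform measure on its two data points satisfies \eqref{eq:cone} with $N=2$, and
Lemma~\ref{lem:steer} gives a cycle.

Suppose that Assumption~\ref{asm:ascent} fails, and take $\mu$, $\ell'$, and
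$\bzeta$ from Lemma~\ref{lem:path}. Reparametrize $\bzeta$ by arc length
$\sigma\in[0,L]$, and let $\bm\nu(\sigma)\in\Pi$ be a unit normal. A smooth
injective unit-speed arc is bi-Lipschitz. Taylor's theorem therefore gives
$C>0$ with
\[
|\langle\bm\nu(\sigma),\bzeta(\sigma')-\bzeta(\sigma)\rangle|
\le C\|\bzeta(\sigma')-\bzeta(\sigma)\|^2\qquad\text{for all }\sigma,\sigma'.
\]
Put $\delta_0=\min\{R,1/(2C)\}$. If $\bp=\bzeta(\sigma)+a\bm\nu(\sigma)$ with
$|a|<\delta_0$, then
\begin{align}
\label{eq:nearest}
\|\bp-\bzeta(\sigma')\|^2-\|\bp-\bzeta(\sigma)\|^2
\ge(1-2C|a|)\|\bzeta(\sigma')-\bzeta(\sigma)\|^2>0
\qquad\text{for }\sigma'\ne\sigma.
\end{align}

For large $N$, let $\epsilon=L/(N-1)$, $\bz_t=\bzeta((t-1)\epsilon)$, and
$\bm\tau_t=\bzeta'((t-1)\epsilon)$, $t=1,\ldots,N$. We check \eqref{eq:cone},
using
\[
\brho_t(\mu)=\bV(\bz_t)-G(\bz_t)(\bz_{t+1}-\bz_t).
\]
For $t=N$ we have $\bz_N=\bm0$ and $\bz_{N+1}=\ell'\be_1$. So $\brho_N(\mu)$ is
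a positive multiple of $\bz_{N+1}-\bz_N$ and lies in $C_N$.

For $t<N$, the vectors $\brho_t(\mu)$ are bounded and
$\langle\brho_t(\mu),\bm\tau_t\rangle$ has a positive lower bound, uniformly in
$t$ and in large $N$. Also
$0<\langle\bz_{t+1}-\bz_t,\bm\tau_t\rangle\le\epsilon$. Define
\[
c_t=\frac{\langle\brho_t(\mu),\bm\tau_t\rangle}
{\langle\bz_{t+1}-\bz_t,\bm\tau_t\rangle}>0,\qquad
\bp_t=\bz_{t+1}-\frac{\brho_t(\mu)}{c_t}.
\]
Then $\bp_t-\bz_t$ is orthogonal to $\bm\tau_t$ and has norm $O(\epsilon)$,
uniformly in $t$. For large $N$ this norm is less than $\delta_0$, so
$\bp_t\in U_t$ by \eqref{eq:nearest}. Hence
$\brho_t(\mu)=c_t(\bz_{t+1}-\bp_t)\in C_t$, and Lemma~\ref{lem:steer} completes
the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:1d}}

\begin{proof}
\textbf{A two-point inequality:}
Suppose that $d=1$ and Assumption~\ref{asm:growth} holds. Let $a<b$,
$w_i\in\Gamma(|x_i-a|)$, and $w_i'\in\Gamma(|x_i-b|)$. If some data point $x_i$
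satisfies $b\le x_i\le a+R$, then
\begin{align}
\label{eq:twopoint}
\sum_iw_i'(x_i-a)>\sum_iw_i(x_i-b).
\end{align}
Indeed, each difference $w_i'(x_i-a)-w_i(x_i-b)$ is non-negative. This is clear
for $x_i\in[a,b]$ and follows from Lemma~\ref{lem:growth} (i) otherwise. If
$b\le x_i\le a+R$, then $x_i-b<R$, so $w_i'>0$, and the same lemma shows that
the difference is positive.

\smallskip\noindent\textbf{Proof of (c1):}
We may assume $y_{t+1}\ne y_t$ for all $t$. We claim that $y_{t+1}>y_t$ implies
$y_j>y_t$ for every $j>t$. Otherwise, let $j>t$ be the first index with
$y_{j+1}\le y_t$, so that $y_j>y_t$. Let $m\in\{t,\ldots,j-1\}$ be the first
index with $y_{m+1}\ge y_j$. Then
\[
y_{j+1}\le y_m<y_j\le y_{m+1}.
\]
Take $a=y_m$ and $b=y_j$, with the weights used by the algorithm. Since
$y_{m+1}$ is an average of data points within distance $R$ of $a$, some data
point satisfies $b\le x_i\le a+R$. The left side of \eqref{eq:twopoint} is a
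positive multiple of $y_{j+1}-y_m\le0$, and the right side is a positive
multiple of $y_{m+1}-y_j\ge0$. This contradiction proves the claim. By symmetry,
$y_{t+1}<y_t$ implies $y_j<y_t$ for every $j>t$.

The sequence is bounded, so it converges if it is eventually monotone.
Otherwise, the iterates followed by a move to the right increase to a limit $a$,
and those followed by a move to the left decrease to a limit $b\ge a$. Suppose
that $a<b$. The direction changes infinitely often, so passing to subsequences
gives a step from $a$ to $b$ and a step from $b$ to $a$. Along the first
subsequence there is always a data point between $y_{t+1}$ and $y_t+R$, so some
data point satisfies $b\le x_i\le a+R$. For the weights of these two steps, both
sides of \eqref{eq:twopoint} vanish, which is impossible. Thus $a=b$ and the
sequence converges. Its limit is critical by Lemma~\ref{lem:growth} (iii).

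\smallskip\noindent\textbf{Proof of (c2):}
If $g(0)=0$, use (e1). Otherwise take $r<s$ as in (e2). The function $g(u)/u$ is
continuous on $(0,R)$ and tends to infinity as $u\to0$. We can therefore
decrease $r$ until $g(r)/r=g(s)/s$, and (e2) gives a cycle. Both configurations
embed in every dimension.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
All three claims hold if the sequence is eventually constant, so let $\ell_t>0$
for all $t$. By \eqref{eq:suff}, $\varepsilon_t=f(\bar\by)-f(\by_t)$ is positive
for large $t$. The exponent assumption and \eqref{eq:v} give
$\ell_t\ge c_2\varepsilon_t^\theta$ for large $t$, with $c_2>0$. Setting
$c_3=c_1c_2^2$, we obtain
\[
\varepsilon_t-\varepsilon_{t+1}\ge c_3\varepsilon_t^{2\theta}.
\]
For $\theta<\frac12$ this is incompatible with $0<\varepsilon_t\to0$, which
proves (d1). For $\theta=\frac12$ it gives
$\varepsilon_{t+1}\le(1-c_3)\varepsilon_t$. For $\theta>\frac12$, the convexity
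of $u^{1-2\theta}$ gives
$\varepsilon_{t+1}^{1-2\theta}-\varepsilon_t^{1-2\theta}\ge(2\theta-1)c_3$, so
$\varepsilon_t=O(t^{-1/(2\theta-1)})$. Finally, the concavity of $u^{1-\theta}$
and \eqref{eq:suff} give
\[
\varepsilon_t^{1-\theta}-\varepsilon_{t+1}^{1-\theta}
\ge(1-\theta)\varepsilon_t^{-\theta}\Delta_t\ge(1-\theta)c_1c_2\,\ell_t.
\]
Summing yields $\|\by_t-\bar\by\|=O(\varepsilon_t^{1-\theta})$, and (d2) and
(d3) follow.
\end{proof}

\section*{S2 Supplement to Table~\protect\ref{tab:Kernel}}
On bounded intervals, the kernels in the table are built from semialgebraic
functions, restricted analytic functions, the exponential, and the logarithm.
Hence they satisfy Assumption~\ref{asm:def}. Apart from the Gaussian kernel they
have $R=1$, and the formulas below are for $0\le r<1$.

\smallskip\noindent\textbf{Kernels with a Convex Profile}\\
The weight functions of the Gaussian kernel, of $(1-r^2)_+^p$ with $p\ge1$, and
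of the cosine kernel are proportional to $e^{-r^2/2}$, $(1-r^2)^{p-1}$, and
$\sin(\pi r/2)/r$, respectively. All are bounded and non-increasing, so
Theorem~\ref{thm:convex} applies.

\smallskip\noindent\textbf{Bump Kernel}\\
With $z=1/(1-r^2)\ge1$, one has $g(r)=2z^2e^{-z}$. This increases by the factor
$4/e$ as $z$ goes from $1$ to $2$ and decreases afterward, so the profile is not
convex. Moreover,
\[
\frac{rg'(r)}{g(r)}=2(z-1)(2-z)\le\frac12.
\]
Thus $g(r)/r^{1/2}$ is non-increasing, and there is no exceptional radius. Let
$0\le r<s<1$ and $\gamma=g(s)/g(r)$. If $\gamma\le1$, the inequality in (a2) is
clear. Otherwise $1<\gamma\le4/e<3/2$ and $r/s\le\gamma^{-2}$. The convex
function $\gamma+\gamma^{-2}$ is at most $2$ at both ends of $[1,3/2]$, so
$\gamma\le2-\gamma^{-2}\le2-r/s$. Hence (a2) holds.

\smallskip\noindent\textbf{The Family \eqref{eq:quartic}}\\
Here $g(r)\propto(1-c)+2cr^2$, which is non-increasing exactly when $c\le0$. For
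$0<c\le1/3$, normalize it to $g(r)=1+\beta r^2$ with $\beta=2c/(1-c)\le1$. Then
$rg'(r)<g(r)$ on $(0,1)$, so Assumption~\ref{asm:growth} holds and there is no
exceptional radius. For $0\le r<s<1$,
\[
g(r)s(s-r)-\{k(r)-k(s)\}
=\frac{(s-r)^2}{4}\{2+2\beta r^2-\beta(r+s)^2\}
\ge\frac{(s-r)^2}{2}(1-\beta s^2)\ge0,
\]
so (a1) holds. For $c>1/3$, the function $g(r)/r$ is increasing near $r=1$, and
Theorem~\ref{thm:1d} (c2) gives a cycle.

\smallskip\noindent\textbf{Tricube Kernel}\\
Here $g(r)=9r(1-r^3)^2$ vanishes at $0$. By (e1), on a data set of two points at
any distance in $(0,1)$, the algorithm started from either point alternates
between them.

\smallskip\noindent\textbf{A Kernel Whose Behavior Depends on the Dimension}\\
For $k(r)=(13-3r^2-10r^3)_+$ one has $g(r)=6+30r$, so
Assumption~\ref{asm:growth} holds. Also $k(0)=13$, $k(1/2)=11$, and $k(1)=0$.
Take $\ell=1/2$ in \eqref{eq:ascent}. The pair $(r,s)=(0,1/2)$ requires
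$\lambda\ge4/3$. By Lemma~\ref{lem:closure}, the pair $(r,s)=(1,1/2)$ with the
weight $g(1-)=36$ requires $\lambda\le11/9$. Since $11/9<4/3$,
Assumption~\ref{asm:ascent} fails.

\end{document}
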